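# Joint Laws of General Single-Index Models: Classification, Linearity and Causal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general single-index model lets a response depend on its covariates through one real number, with the link and the noise left unspecified. Graphical modelling and causal discovery impose such a model on several variables at once. This paper determines the joint laws for which that is possible. Under regularity conditions, a positive density of three or more connected variables, all of whose full conditionals are single-index models, has one of three explicit forms: exponential, power or Liouville. Neither the conditional families nor the shapes of the indices are prescribed. One missing edge forces every conditional family to be exponential, and outside the exponential and power families the indices are forced to be additive. For partial linear indices we obtain a complete classification assuming only continuity, and show that linearity is a property of a variable, shared by the regressions it enters. We also show that a causal graph is identified up to the choice of roots in its source trees, apart from explicit exceptions, with no knowledge of how the noise acts.

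**Key Words and Phrases:** auto-model, causal identifiability, conditional specification, sufficient dimension reduction, unknown link.

## 1 Introduction

Single-index models summarize the covariates by one interpretable number and say little about how the response reacts to it. Lv, in the manuscript from which this work starts, studies the general partial linear version

$$y=G\Big(\boldsymbol\beta'\mathbf x^{(1)}+\sum_{j=1}^q f_j(x^{(2)}_j),\ \varepsilon\Big),\tag{1.1}$$

where $G$ is unknown and the noise need not be additive. The aim there is to decide which covariates are absent, linear or nonlinear, using the gradient method of Fukumizu and Leng (2014). Horowitz and Mammen (2007) give optimal rates for the corresponding mean regression model.

Many structure identification problems have no designated response. Each coordinate of $X=(X_1,\dots,X_d)$ is then regressed on the others, and one assumes that

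$$X_j\mid X_{-j}=x_{-j}\ \sim\ G_j\big(S_j(x_{-j}),\varepsilon_j\big),\qquad j=1,\dots,d.\tag{1.2}$$

The real index $S_j$ may be additive, as in (1.1), or arbitrary, as in nonlinear sufficient dimension reduction (Lee et al., 2013). These $d$ regressions must come from one joint law. It is therefore necessary to know which links and indices can coexist, and whether the structures identified in different regressions agree.

Earlier answers prescribe the conditional families. Besag (1974) assumed exponential families and pairwise interactions, and derived the auto-models. Arnold and Strauss (1991) and Yang et al. (2015) treated more general exponential family conditionals. Arnold et al. (1993) treated Pareto conditionals, and Arnold et al. (1999) work through many further families one at a time. Yang et al. (2018) leave the base measures unknown but keep the exponential form. Results for directed graphs similarly restrict the link, to additive noise (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear noise (Zhang and Hyvärinen, 2009), Gaussian noise with partially linear effects (Rothenhäusler et al., 2018), or a given parametric family (Bodik and Chavez-Demoulin, 2023).

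In this paper we solve (1.2) with all links and indices unknown. For $d=2$ the model is no restriction. For $d\ge3$ and a connected graph, the regular solutions are the densities

$$p(x)=\exp\{M(T_1(x_1),\dots,T_d(x_d))\}\prod_j h_j(x_j),\tag{E}$$

$$p(x)=M(T_1(x_1),\dots,T_d(x_d))^{\alpha}\prod_j h_j(x_j),\tag{P}$$

$$p(x)=\psi\big(T_1(x_1)+\dots+T_d(x_d)\big)\prod_j h_j(x_j).\tag{L}$$

Here $M$ is *multi-affine*, that is, a polynomial of degree at most one in each argument. Each form is familiar: (E) and (P) occur in the work cited above, and (L) contains the Liouville distributions (Gupta and Richards, 1987). What is new, to our knowledge, is that there are no others. We also classify the additive case without any differentiability, and deduce a link-free identification theorem for causal graphs. All results concern the population law of continuous variables.

Section 2 sets up the models and introduces a curvature that separates the three forms. Section 3 states the results, and Section 4 gives examples. The Appendix contains the proofs.

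## 2 Problem Formulation

**Notation:** A *box* is a product of open intervals. The density $p$ is positive on a box $\mathcal X=\prod_j\mathcal X_j$, and $L=\log p$. Subscripts on $L$ denote partial derivatives. We write $\Delta_j$ for a difference between two values of $x_j$. Variables $j$ and $k$ *interact*, written $j\sim k$, if $\Delta_j\Delta_kL\not\equiv0$. This defines the conditional independence graph of $p$. The density factorizes over the connected components, and components with one or two vertices satisfy (1.2) trivially. So for (1.2) it suffices to treat connected graphs with $d\ge3$.

### 2.1 Single-Index Conditionals

A continuous real function $S_j$ of $x_{-j}$ is an *index* for $X_j$ if $p(x)=q_j(x_j,S_j(x_{-j}))\,r_j(x_{-j})$ at every $x\in\mathcal X$. No regularity is required of $q_j$ or $r_j$. Equivalently, for a base point $x^0$,

$$L(x)-L(x_j^0,x_{-j})=A_j\big(x_j,S_j(x_{-j})\big)\tag{2.1}$$

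for some function $A_j$. The index is *additive* if $S_j=\sum_{k\ne j}f_{jk}(x_k)$. Model (1.1) is the case in which some of the $f_{jk}$ are linear.

Property (2.1) is preserved when $p$ is restricted to a smaller box or multiplied by positive functions of single variables. We call the link of $X_j$ *flat* on an interval of index values if $A_j(x_j,\cdot)$ is constant there for every $x_j$.

### 2.2 The Curvature of an Edge

For smooth $p$ and $j\sim k$, define, wherever $L_{jk}\ne0$,

$$\kappa_{jk}=\frac{\partial_j\partial_k\log|L_{jk}|}{L_{jk}}.\tag{2.2}$$

The function $L_{jk}$ is the local dependence function of Holland and Wang (1987). Up to a constant, (2.2) is the curvature of the metric $L_{jk}\,dx_j\,dx_k$, of the kind used in optimal transport by Kim and McCann (2010). It is unchanged by separate reparametrizations of $x_j$ and $x_k$. Our main observation is that (1.2) forces all edges to have the same curvature.

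### 2.3 Directed Models

A directed acyclic graph (DAG) $D$ *represents* $p$ if, at every point,

$$p(x)=\prod_j q_j\big(x_j\mid S_j(x_{\mathrm{pa}(j)})\big),\tag{2.3}$$

where the $S_j$ are continuous real functions and each $q_j(\cdot\mid s)$ is a probability density.

The *source forest* of $D$ consists of the vertices which, together with all their ancestors, have at most one parent. A *re-rooting* of $D$ reorients edges inside this forest so that each of its vertices still has at most one parent. A single parent is its own index, so the single-index assumption gives no means of excluding re-rootings.

## 3 Structural Properties

We use three alternative regularity conditions.

(i) $p$ is continuous.

(ii) $p$ is $C^\infty$, and each $L_{jk}$ with $j\ne k$ vanishes either identically or nowhere.

(iii) $p$ is real-analytic.

We begin with model (1.1).

**Theorem 1.** *Assume (i), $d\ge3$ and a connected graph. Every $X_j$ has an additive index if and only if $p$ has the form (L) or is an auto-model,*

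$$p(x)=\exp\Big\{\sum_{j<k}\theta_{jk}T_j(x_j)T_k(x_k)\Big\}\prod_jh_j(x_j),\tag{3.1}$$

*with all functions continuous. If every $X_j$ has an additive index and the graph is not complete, then (3.1) holds.*

**Corollary 1.** *In Theorem 1, let $S_j=\sum_kf_{jk}$ be any additive indices. Suppose that the graph is not complete, or that no link is flat on a nondegenerate interval. Then there are functions $T_k$ such that $f_{jk}$ is an affine function of $T_k$ for every vertex $j$ with at least two neighbours. The slope is nonzero exactly when $j\sim k$. In particular, if $x_k$ enters one such regression linearly, then it is linear in all such regressions that it enters.*

Our main result drops additivity.

**Theorem 2.** *Assume (ii) or (iii), $d\ge3$ and a connected graph. Suppose that every $X_j$ has an index. Then all edges have the same curvature $\kappa$, and the following hold.*

*(a) If $\kappa\equiv0$, then $p$ has the form (E) on $\mathcal X$. This is always the case when the graph is not complete.*

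*(b) If $\kappa$ is a nonzero constant, then $p$ has the form (P) on $\mathcal X$, with $\alpha=-2/\kappa$.*

*(c) If $\kappa$ is not constant, then under (ii) $p$ has the form (L) on $\mathcal X$. Under (iii) there are closed discrete sets $P_j\subset\mathcal X_j$ such that $p$ has the form (L) on each connected component of $\prod_j(\mathcal X_j\setminus P_j)$.*

*Conversely, on a box where (E), (P) or (L) holds with continuous $T_j$, every variable has an index.*

Thus one missing edge forces an exponential family at every vertex, however distant. In case (c), the additive structure of (1.1) is a conclusion and not an assumption.

We now turn to directed graphs. By the curvature of an edge $i\to c$ we mean (2.2) computed from the logarithm of the factor of $c$ in (2.3).

**Theorem 3.** *Let $D$ represent $p$ with positive analytic factors, each depending on all its parents. Let $D'$ be any DAG representing $p$. Then either $D'$ contains a re-rooting of $D$, or there are an edge $i\to c$ of $D$, reversed in $D'$, and a set $Z$ of other vertices with the following properties.*

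*(a) $Z\supset\mathrm{pa}(c)\setminus\{i\}$, $\ p(x_c\mid x_i,x_Z)=p(x_c\mid x_{\mathrm{pa}(c)})$, and $(X_i,X_c)$ is not independent of $X_Z$.*

*(b) The density of $(X_i,X_c,X_Z)$ is $h_i(x_i)h_c(x_c)r(x_Z)$ times*

$$\exp\{a_1T_i+a_2T_c+a_3T_iT_c\},\qquad (a_0+a_1T_i+a_2T_c+a_3T_iT_c)^\alpha,\qquad\text{or}\qquad\psi(T_i+T_c+a_0),$$

*according as the curvature of the edge is zero, a nonzero constant, or nonconstant. The $a_m$ are functions of $x_Z$. The last form holds on some box, with smooth $\psi,T_i,T_c,a_0$.*

The exceptions can be excluded by inspecting the true links. Call an edge $i\to c$ with curvature $\kappa$ *generic* if

$$\partial_i\kappa\,\partial_c\kappa\not\equiv0\qquad\text{and}\qquad\partial_i\partial_c\log|\partial_i\kappa/\partial_c\kappa|\not\equiv0.\tag{3.2}$$

**Corollary 2.** *Let $D$ and $D'$ be as in Theorem 3.*

*(a) If all edges of $D$ are generic, then $D'$ contains a re-rooting of $D$. Faithfulness is not needed.*

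*(b) Suppose that each non-root $c$ either has only generic incoming edges or satisfies $g_c(X_c)=S_c(X_{\mathrm{pa}(c)})+\varepsilon_c$. In the latter case assume that $S_c$ is analytic, $g_c$ is an analytic diffeomorphism onto $\mathbb R$, and the independent noise has an analytic log-density $\lambda$ for which $(\log|\lambda''|)''/\lambda''$ is not constant. If $p$ is faithful to $D$ and to $D'$, then $D'$ is a re-rooting of $D$.*

In both parts the competing graph $D'$ may use arbitrary links and indices.

## 4 Examples

### 4.1 Undirected Examples

Gaussian copula models have the form (E). Farlie–Gumbel–Morgenstern copulas have the form (P) with $\alpha=1$. Archimedean copulas and spherical laws with positive densities have the form (L).

For $d\ge4$ no form is redundant. The three cases have different curvatures, and a smooth density of the form (L) satisfies $L_{12}L_{34}=L_{13}L_{24}$. This identity fails in (E) and (P) for $T_j=x_j$ and $M=1+\sum_{j<k}\theta_{jk}x_jx_k$ with general coefficients.

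The cuts in Theorem 2(c) are needed. Let $w=x_1x_2x_3$ and $p\propto\exp(w+w^2)$ on $(-1,1)^3$. Each variable has the product of the other two as an index, and $\kappa$ is not constant. If (L) held on the whole cube, independence on the slice $x_3=0$ would make the link of $X_1$ flat on an interval. Then $L_{12}$ would vanish on an open set, which it does not.

On a connected graph that is not complete, Theorem 1 removes the unknown link from the estimation problem. Under (3.1), the log-odds against exchanging the $j$th coordinates of two observations $x,\tilde x$ equal

$$\{T_j(x_j)-T_j(\tilde x_j)\}\sum_{k\ne j}\theta_{jk}\{T_k(x_k)-T_k(\tilde x_k)\}.$$

This is linear in the pair potentials. After a spline expansion of those potentials, the pairwise logistic loss of Yang et al. (2018) is convex, and it is correctly specified for every such system of models (1.1).

### 4.2 Directed Examples

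For an analytic family $q(x\mid s)$ and an analytic index, the chain rule shows that (3.2) can be checked in the variables $(x,s)$. Take $X_c=s+e^{-s/2}\varepsilon$ with standard normal $\varepsilon$. Then

$$\kappa=e^{-s}(1+s-x)^{-3},\qquad \partial_s\kappa/\partial_x\kappa=(x-s-4)/3,$$

so (3.2) holds for every analytic index, linear or not. After clearing denominators, failure of (3.2) is a polynomial differential equation for $\log q$. The example shows that this equation is nontrivial, which justifies the word generic.

Student $t$ noise satisfies the condition in Corollary 2(b), because $\lambda''$ has a simple zero. Gaussian and logistic noise do not.

## APPENDIX

We use three elementary facts.

**(F1)** Let $J$ be a nondegenerate interval and $U$ an interval. A function on $J+U$ that is constant on each translate $J+u$ is constant, since nearby translates overlap.

**(F2)** Suppose a continuous function on a box equals $\varphi(g_1)$ or $\varphi(g_1,g_2)$, where the $g_i$ are continuous real functions of disjoint sets of coordinates. Then $\varphi$ is continuous on the range. Indeed, every compact subset of the range lies in the image of a compact box, and a continuous surjection between compact metric spaces is a quotient map.

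**(F3)** Let $\varphi$ be continuous, let $f_1,f_2$ be continuous and nonconstant, and let $w$ range over an interval. If $\Delta_1\Delta_2\varphi(f_1(x_1)+f_2(x_2)+w)\equiv0$, then $\varphi$ is affine on the range. Indeed, its increments satisfy Cauchy's equation near every interior point.

The next lemma replaces differentiability in Theorem 1.

**Lemma 1.** *Let $I,J$ be nondegenerate intervals and $\Omega=I^\circ\times J^\circ$. Let $\Gamma\subset\mathbb R^2$ be connected, with nondegenerate projections $U,V$. Let $P,Q$ be Schwartz distributions on the interiors of $I\times(J+U)$ and $(I+V)\times J$ such that*

$$W_\gamma(s,t):=P(s,t+u)=Q(s+v,t)\quad\text{on }\Omega,\qquad\text{for all }\gamma=(u,v)\in\Gamma.$$

*If $W_\gamma$ is not constant, then there is $\rho\ne0$ such that $(\partial_t-\rho\partial_s)W_\gamma=0$, and a neighbourhood of $\gamma$ in $\Gamma$ lies in a line of slope $\rho$.*

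*Proof.* Call $(a,b)$ a chord if $\gamma+(a,b)\in\Gamma$. For a test function $\varphi$ on $\Omega$, the function $\chi(b,a)=\langle W_\gamma(s+b,t+a),\varphi\rangle$ is smooth near the origin. For small chords,

$$\chi(0,a)=\langle W_{\gamma+(a,b)},\varphi\rangle=\chi(b,0).$$

Since $\gamma$ is not isolated, there are nonzero chords tending to zero whose directions converge to a unit vector $(a_0,b_0)$. Hence $(a_0\partial_t-b_0\partial_s)W_\gamma=0$, and $\chi(b,a)=\chi_1(a_0b+b_0a)$ near the origin.

If arbitrarily small chords had $b_0a\ne a_0b$, Rolle's theorem would give $\chi_1'(0)=0$ for every $\varphi$, and $W_\gamma$ would be constant. So all small chords are parallel to $(a_0,b_0)$. This direction is determined by $W_\gamma$.

Suppose $b_0=0$. All points of the closed set $\{(u',v')\in\Gamma:v'=v\}$ have the same $W$, so the preceding argument shows that this set is open in $\Gamma$. It then equals $\Gamma$, although $V$ is nondegenerate. Thus $b_0\ne0$, and likewise $a_0\ne0$. Take $\rho=b_0/a_0$. □

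### Proof of Theorem 1 and Corollary 1

*Proof.* Both forms clearly have additive indices. For the converse, call $a\in\mathcal X_l$ *dead* if $L$ is additive on the slice $x_l=a$. Choose $x^0$ with $x_l^0$ dead whenever coordinate $l$ has a dead value. Subtract an additive function so that $L$ vanishes on the coordinate axes through $x^0$, and normalize $f_{jk}(x_k^0)=0$.

The $A_j$ are continuous by (F2). If $j\sim k$, then $f_{jk}$ is nonconstant. Conversely, if $f_{jk}$ is nonconstant and $j\not\sim k$, then (F1) makes $A_j(x_j,\cdot)$ constant, so $j$ is isolated, which is excluded.

*Step 1: three-way interactions.* Call $j$ *canonical* if $A_j(x_j,\sigma)=T_j(x_j)\sigma$ for some $T_j$. Let $k,l$ be any two neighbours of $j$. By (F3), $j$ is canonical if and only if $\Delta_j\Delta_k\Delta_lL\equiv0$.

Suppose all three-way differences vanish. Then $L=\sum_{j<k}\lambda_{jk}(x_j,x_k)$, where $\lambda_{jk}$ is the restriction of $L$ to the coordinate plane through $x^0$. Every $j$ with at least two neighbours is canonical, so $\lambda_{jk}=T_jf_{jk}$. Every edge has such an endpoint $j$. If the other endpoint $k$ is a leaf, put $T_k=f_{jk}$. Otherwise $T_jf_{jk}=T_kf_{kj}\not\equiv0$, so $f_{jk}=\theta_{jk}T_k$. This proves (3.1) and Corollary 1 in this case.

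Suppose instead that $j$ takes part in a three-way interaction. It is then not canonical, so every pair of its neighbours forms a three-way interaction with it. By connectedness, the graph is complete and no vertex is canonical. We assume this from now on and prove (L).

*Step 2: reduction for a pair.* Fix $j\ne k$, write $x=x_j$ and $y=x_k$, and let $z$ collect the other coordinates. Write

$$S_j=g(y)+u(z),\qquad S_k=f(x)+v(z).$$

The ranges $I,J,U,V$ of $f,g,u,v$ are nondegenerate intervals containing $0$. Let $\Gamma$ be the range of $(u,v)$.

If $f(x)=f(x')$, then $L(x,\cdot)-L(x',\cdot)$ does not depend on $y$, by (2.1) for $k$. It is a function of $g(y)+u(z)$, by (2.1) for $j$. By (F1) it is constant, and by the normalization it is zero. The same holds for $g$. Hence $L=\ell_z(s,t)$ with $s=f(x)$ and $t=g(y)$, and

$$\ell_z(s,t)-\ell_z(0,t)=A(s,t+u),\qquad \ell_z(s,t)-\ell_z(s,0)=B(s+v,t),\tag{A.1}$$

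where $A$ and $B$ are continuous by (F2). Lemma 1 applies to $P=\partial_1\partial_2A$ and $Q=\partial_1\partial_2B$. We write $H_z=\partial_s\partial_t\ell_z$ for the resulting distribution on $\Omega$.

*Step 3: if coordinate $l$ has no dead value, then $f_{jl}$ and $f_{kl}$ are proportional for all $j,k\ne l$.* Fix $a\in\mathcal X_l$. There is $z$ with $z_l=a$ and $H_z\ne0$. Otherwise $j$ and $k$ would not interact on the slice $x_l=a$. By (F1), $j$ would then interact with no variable on that slice. By (F1) again, neither would any other variable, so $a$ would be dead.

Let $\Gamma_l$ be the range of $(f_{jl},f_{kl})$. We claim that $\Gamma_l$ lies in a line near the image of $a$. If $H_z$ is nonconstant, this follows from Lemma 1.

Suppose $H_z$ is a constant $c\ne0$. Replace $a$ by $a'$ in $z$ to obtain $z'$, and let $(\delta,\delta')$ be the corresponding chord of $\Gamma_l$. On a fixed nondegenerate compact rectangle in $\Omega$, (A.1) gives, for all small chords,

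$$\ell_{z'}(s,t)-\ell_z(s,t)=c(\delta s+\delta't)+\text{constant}.$$

By (2.1) for $l$, the left side is a function of $f_{lj}(x)+f_{lk}(y)$. If two small chords were linearly independent, both $f(x)$ and $g(y)$ would be functions of this sum, on a product of intervals where both are nonconstant. Since $g$ varies there, so does $f_{lk}$. Then (F1) makes $f$ constant there, a contradiction. This proves the claim.

The set $\Gamma_l$ is connected and has no isolated points, so the local line is unique and locally constant. Thus $\Gamma_l$ lies in one line, which passes through the origin.

In a complete graph a dead value makes the other links flat on an interval. Step 3 therefore finishes the proof of Corollary 1.

*Step 4: at most one coordinate has dead values.* Assume that coordinates $2,\dots,d$ have none. Apply Step 2 to the pair $(1,k)$. By Step 3, $\Gamma=\sum_{l\ne1,k}\Gamma_l$ is a sum of connected subsets of lines, hence convex.

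Some $H_z$ is nonconstant. Otherwise $\partial_1\partial_2A$ would be constant and vertex $1$ would be canonical. By Lemma 1 and convexity, $\Gamma$ lies in a line. Rescale $S_k$ so that $v=u$.

Every $H_z$, constant or not, is now annihilated by $\partial_s-\partial_t$. Thus $(\partial_1-\partial_2)\partial_1\partial_2A=0$, and

$$A(s,\sigma)=\Phi_k(s+\sigma)+a_1(s)+a_2(\sigma)$$

as distributions. Integrating against a test function of one variable shows that $a_1$ and $a_2$ are continuous, and hence so is $\Phi_k$. The same formula extends first $a_1,a_2$ and then $\Phi_k$ continuously to any attained endpoints.

It follows that $L=\Phi_k(f+g+u)+a_1(f)+R(y,z)$ for some $R$. By (2.1) for $k$, the difference $R(y,z)-R(x_k^0,z)$ is a function of $(y,f(x)+u(z))$. It does not depend on $x$, so by (F1) it depends only on $y$. Therefore, for every $k\ge2$,

$$L=\Phi_k\big(f_{k1}(x_1)+S_1\big)+b_k(x_1)+c_k(x_k)+r_k,\tag{A.2}$$

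where $r_k$ involves neither $x_1$ nor $x_k$.

Compare (A.2) for $2$ and for $k\ge3$ at $x_1=x_1^0$. The function $(\Phi_2-\Phi_k)(S_1)$ has no interaction between $x_2$ and $x_k$, so it is affine in $S_1$ by (F3). Hence $r_2-r_k$ is additive, and $x_k$ interacts with no variable in $r_2$. As $k\ge3$ is arbitrary, $r_2$ is additive, and (A.2) for $k=2$ is (L).

*Step 5: two coordinates have dead values.* Apply Step 2 to these two coordinates. By the choice of $x^0$, we have $\ell_z(s,0)=\ell_z(0,t)=0$, so

$$\ell_z(s,t)=A(s,t+u)=B(s+v,t).$$

Apply Lemma 1 to $A$ and $B$ themselves. Each $\ell_z$ is either zero or a nonconstant function of $s+\rho_zt$, with $\rho_z\ne0$. If $\ell_z(s,t)\ne0$, then $s+\rho_zt$ lies outside the interval $I\cup\rho_zJ$. Hence $\rho_zst>0$.

Suppose $\ell_z(s,t)\ne0$ and $\ell_{z'}(s',t')\ne0$. We claim that $\rho_z=\rho_{z'}$ if $tt'>0$ or $ss'>0$. By symmetry, take $t,t'>0$ and $u=u(z)\le u'=u(z')$. Since $A$ vanishes on $I\times U$, we have $t+u>u'$. On the rectangle $I\times[0,t+u-u']$,

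$$\ell_{z'}(\cdot,\tau)=\ell_z(\cdot,\tau+u'-u).$$

This function is nonconstant, so it cannot be invariant in two different directions. This proves the claim.

If $\rho_z\rho_{z'}<0$, then $(ss')(tt')<0$, so one of these two factors is positive, contradicting the claim. All slopes therefore have one sign, which we make positive by changing the sign of $S_k$. So $\ell_z(s,t)$ can be nonzero only when $s,t>0$, with one slope $\rho_+$, or when $s,t<0$, with one slope $\rho_-$. Set a slope equal to $1$ if it does not occur.

Put $T(s)=s/\rho_+$ for $s\ge0$ and $T(s)=s/\rho_-$ for $s\le0$. Each level set of $T(s)+\sigma$ in $I\times(J+U)$ is a point or a connected broken line. At a point of it other than an endpoint, we can write $\sigma=t+u$ with $t\in J^\circ$. If $A\ne0$ there, then $A$ is locally constant along the level set. By continuity, $A$ is constant on each level set. Hence $L=\Phi(T(f(x))+S_j)$, with $\Phi$ continuous by (F2). This is (L). □

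The next lemma is the local form of Theorems 2 and 3. The computation for a missing edge in part (a) is a version of the Darmois–Koopman–Pitman argument (Koopman, 1936). Part (b) uses the classical linearization of a Riccati equation.

**Lemma 2.** *Assume (ii) on a box $\mathcal B$. Let $C$ be a connected set of at least two vertices, each having an index. Let $N$ consist of $C$ and its neighbours, assume $|N|\ge3$, and write $z=x_{-C}$.*

*(a) All edges meeting $C$ have the same curvature $\kappa$. If $N$ is not a clique, then $\kappa\equiv0$.*

*(b) If $\kappa$ is constant, then on $\mathcal B$ the density has the form (E) in $x_C$ when $\kappa=0$, and the form (P) in $x_C$ with $\alpha=-2/\kappa$ otherwise. Only the coefficients of $M$ depend on $z$. If $p$ is analytic on $\mathcal X$, the form holds on $\mathcal X$.*

*(c) Near any point where $\nabla\kappa\ne0$, there are smooth functions such that*

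$$L=\Phi(S)+\sum_{j\in C}\log h_j(x_j)+r(z),\qquad S=\sum_{j\in C}T_j(x_j)+u(z).$$

*Proof.* Let $j\in C$ and fix two values $a,b$ of $x_j$. By (2.1), the map $w\mapsto(L_j(a,w),L_j(b,w))$ factors through $S_j(w)$. If it had rank two somewhere, the continuous real function $S_j$ would be injective on a two-dimensional disc, which is impossible. Hence, for $k\sim j$ and $l\ne j$,

$$L_{jl}/L_{jk}\ \text{ does not depend on }x_j.\tag{A.3}$$

Differentiating gives $L_{jk}L_{jjl}=L_{jl}L_{jjk}$. Since $L_{jk}\ne0$, we may use $L_j$ in place of $x_k$ as a local coordinate. The last identity then says that, locally,

$$L_{jj}=F_j(x_j,L_j)\tag{A.4}$$

for a smooth $F_j$. Primes on $F_j$ will refer to its second argument.

(a) Differentiating (A.4) in $x_k$ gives $\partial_j\log|L_{jk}|=F_j'$. A second differentiation gives $\kappa_{jk}=F_j''(x_j,L_j)$, which does not depend on the neighbour $k$. Since $\kappa_{jk}=\kappa_{kj}$ and $C$ is connected, there is one curvature $\kappa$. For distinct neighbours $k,l$ of $j$,

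$$L_{jjkl}=F_j'L_{jkl}+\kappa L_{jk}L_{jl}.$$

If $k\not\sim l$, this forces $\kappa\equiv0$. Otherwise the closed neighbourhood of each $j\in C$ is a clique. Adjacent vertices of $C$ then have the same closed neighbourhood, so $N$ is a clique.

(b) Put $b_j=\partial_j\log|L_{jk}|-\kappa L_j$ and $c_j=L_{jj}-\kappa L_j^2/2-b_jL_j$. By (A.4), their derivatives in $x_l$ vanish for all $l\ne j$. So throughout $\mathcal B$,

$$L_{jj}=\tfrac\kappa2L_j^2+b_j(x_j)L_j+c_j(x_j).$$

If $\kappa\ne0$, then $W=e^{-\kappa L/2}$ solves the linear equation $\partial_j^2W=b_j\partial_jW-\frac\kappa2c_jW$. Its slices in $x_j$ therefore span a space of dimension two, with basis $g_j,g_jT_j$, where $g_j>0$ is a slice and $T_j$ is a ratio of slices.

If $\kappa=0$, take $W=L-\sum_{j\in C}L(x_j,x^0_{-j})$ with $x^0\in\mathcal B$. Then $\partial_j^2W=b_j\partial_jW$, so the slices lie in the span of $g_j=1$ and $T_j$, where $T_j$ is a difference of slices of $L$.

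In either case, interpolation at two points in each variable of $C$ gives $W=M_z(T)\prod_{j\in C}g_j$ with $M_z$ multi-affine. These are the forms (P) and (E).

For analytic $p$, the dimension bound on the slices, together with the constant function when $\kappa=0$, is the vanishing of $3\times3$ determinants. It therefore extends to $\mathcal X$, and the interpolation applies there.

(c) For $j\in C$ and $l\ne j$ we have $\partial_l\kappa=F_j'''L_{jl}$. At the given point some $\partial_l\kappa$ is nonzero, so $F_j'''\ne0$ for some $j\in C$. As $N$ is a clique, $\partial_m\kappa\ne0$ for all $m\in N\setminus\{j\}$. For any other $k\in C$, choosing $m\in N\setminus\{j,k\}$ gives $F_k'''\ne0$. Hence all $F_j'''$ with $j\in C$, and all $\partial_m\kappa$ with $m\in N$, are nonzero.

We can thus solve $\kappa=F_j''(x_j,L_j)$ for $L_j$ as a function of $(x_j,\kappa)$. Differentiating the same relation in $x_j$ and using (A.4) gives

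$$\partial_j\kappa=m_j(x_j,\kappa),\qquad m_j\ne0.$$

For distinct $j,k\in C$, equality of mixed derivatives gives $m_k\,\partial_\kappa m_j=m_j\,\partial_\kappa m_k$. Since $\kappa$ also varies with a third coordinate, $x_j,x_k,\kappa$ are independent variables. So $m_j/m_k$ does not depend on $\kappa$, and $m_j=T_j'(x_j)\mu(\kappa)$ with one function $\mu$.

Let $S=\int^\kappa d\kappa/\mu$. Then $\partial_jS=T_j'$ for $j\in C$, so $S$ has the stated form. Write $L_j=K_j(x_j,S)$. From $L_{jk}=L_{kj}$,

$$\partial_SK_j(x_j,S)/T_j'(x_j)=\partial_SK_k(x_k,S)/T_k'(x_k).$$

By independence of $x_j,x_k,S$, the common value is a function $\Phi''(S)$. Hence $\partial_j\{L-\Phi(S)\}$ depends only on $x_j$ for each $j\in C$, which proves (c). □

### Proof of Theorem 2

*Proof.* For the converse, normalize $T_j(x_j^0)=0$ and write $M=a+bT_j$, with $a,b$ free of $x_j$. An index is $b$ in (E), $b/a$ in (P), and $\sum_{k\ne j}T_k$ in (L).

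For the direct part, apply Lemma 2 with $C=\{1,\dots,d\}$. Under (ii) take $\mathcal B=\mathcal X$. Under (iii) take a box on which $L_{jk}\ne0$ for all edges, and use analytic continuation. This proves the equality of curvatures, (a) and (b).

Now let $\kappa$ be nonconstant, so that the graph is complete. We first construct functions $\tau_k(x_k)$ with

$$\tau_lL_{jk}=\tau_kL_{jl}\qquad\text{for distinct }j,k,l.\tag{A.5}$$

*Under (iii).* By Lemma 2(c), (A.5) holds near some point $x^0$ with $\tau_k=T_k'\ne0$. The formula

$$\tau_k(x_k)=T_l'(x_l^0)\,(L_{jk}/L_{jl})(x_k,x^0_{-k})$$

extends $\tau_k$ meromorphically to $\mathcal X_k$. After clearing denominators, (A.5) extends by analyticity. Let $P_k$ be the set of poles of $\tau_k$.

*Under (ii).* We show that all tetrads $L_{jk}L_{ml}-L_{jl}L_{mk}$, with four distinct indices, vanish. Let $E$ be the closed set where they all vanish to infinite order. By Lemma 2(c), $E$ contains the closure of the nonempty open set $\Theta=\{\nabla\kappa\ne0\}$.

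Let $O$ be a component of $\mathcal X\setminus\overline\Theta$, and let $\mathcal B\subset O$ be a box with compact closure in $\mathcal X$. Lemma 2(b) applies on $\mathcal B$. Its functions $T_j$ are smooth on the closure, and $T_j'\ne0$ there because $L_{jk}\ne0$. Each tetrad equals $T_j'T_k'T_l'T_m'$ times a rational function of $T$ with no pole on $T(\overline{\mathcal B})$. Hence $\mathcal B\subset E$ whenever $\overline{\mathcal B}$ meets $E$.

So $E\cap O$ is open and closed in $O$. It is nonempty, since a cube centred in $O$ near a boundary point can be enlarged until it touches $\overline\Theta$. Thus $E=\mathcal X$.

It follows that $\rho_{kl}=L_{jk}/L_{jl}$ does not depend on the choice of $j$. By (A.3) it is a function of $(x_k,x_l)$ alone. Also $\rho_{kl}\rho_{lm}=\rho_{km}$ for distinct $k,l,m$. Put $\tau_k=\rho_{k1}(x_k,x_1^0)$ for $k\ge2$. Then $\rho_{kl}=\tau_k/\tau_l$ for $k,l\ge2$. The function $\tau_1=\rho_{1k}\tau_k$ is the same for all $k\ge2$, so it depends only on $x_1$. This gives (A.5) with nonvanishing $\tau_k$. Put $P_k=\emptyset$.

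*Conclusion.* Work on a component of $\prod_k(\mathcal X_k\setminus P_k)$. Let $T_k$ be a primitive of $\tau_k$, and let $\tilde S_j=\sum_{k\ne j}T_k$. By (A.5), $L_j(x_j,\cdot)$ is locally a function of $\tilde S_j$ away from the critical points of $\tilde S_j$.

It is also globally such a function. Under (ii), the level sets of $\tilde S_j$ are convex in the coordinates $T_k$, hence connected. Under (iii), the critical points form a discrete set, whose complement is connected because $d-1\ge2$. The local functions of $\tilde S_j$ are analytic continuations of one another along paths in $\mathbb R$, and such continuation is single-valued. Continuity covers the critical points.

Thus every variable has an additive index on this component, and Theorem 1 applies. A smooth auto-model has zero curvature, so (L) holds. □

### Proof of Theorem 3 and Corollary 2

*Proof.* We remove sinks one at a time, as in Peters et al. (2014). For the induction on $d$, allow the factors of the roots of $D$ to be arbitrary positive densities. Factors depending on one variable affect neither indices, nor interactions, nor the forms in the theorem. The case $d=1$ is trivial.

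Let $i$ be a sink of $D'$. Then $X_i$ has an index for $p$, and every variable interacting with it is one of its parents in $D'$. Note also that each factor of $D$ has an interaction between its vertex and each parent. Otherwise normalization would make it independent of that parent.

If $i$ is a sink of $D$, it follows that $\mathrm{pa}_D(i)\subset\mathrm{pa}_{D'}(i)$.

Otherwise, let $c$ be the last child of $i$ in a topological order of $D$. Let $Z$ consist of the predecessors of $c$ other than $i$. The density of $(X_i,X_c,X_Z)$ is the product of their factors, so $c$ has an index for it. The omitted factors do not involve $x_i$, so $i$ has an index for it too. Moreover $i\sim c$, both for this marginal and for $p$, so $c\to i$ in $D'$.

If $(X_i,X_c)$ depends on $X_Z$, Lemma 2 with $C=\{i,c\}$ gives the second alternative of the theorem. If not, then, since each factor depends on all its parents, $i$ is a root, $c$ is its only child, and $c$ has no other parent.

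In this last case, and when $i$ is a sink of $D$, integrate out $x_i$. Both $D-i$ and $D'-i$ represent the marginal, and $D-i$ satisfies the induction hypothesis. The second alternative for the marginal implies it for $p$.

Otherwise $D'-i$ contains a re-rooting of $D-i$. The source forest of $D-i$ is that of $D$ with $i$ deleted. Attach $i$ as a sink, with parents $\mathrm{pa}_D(i)$ in the sink case and $\{c\}$ in the root case. The result is a re-rooting of $D$ contained in $D'$. This proves Theorem 3.

For Corollary 2, suppose the second alternative holds. In the first two forms $\kappa$ is constant. In the third, $\kappa$ is a function of $S=T_i+T_c+a_0$, so $\partial_i\kappa/\partial_c\kappa=T_i'/T_c'$. By analyticity, the edge is not generic. This proves (a).

In (b), the vertex $c$ must then be post-nonlinear. With $e=g_c(x_c)-S_c$, direct computation gives

$$\kappa=\{(\log|\lambda''|)''/\lambda''\}(e).$$

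This is nonconstant, so the third form holds. On a smaller box $S=\Psi(e)$, since both are invertible functions of $\kappa$. From $0=\partial_i\partial_cS=\Psi''(e)\,\partial_ie\,\partial_ce$, the function $\Psi$ is affine, and we may take $S=e$.

Comparing mixed derivatives in $x_i,x_c$ shows that $\log\psi-\lambda$ is affine. Dividing the joint density by the factor of $c$ therefore leaves no interaction between $x_i$ and $x_Z$ on the box, and hence none anywhere. Thus $X_i$ is independent of $X_Z$.

By Theorem 3(a), $c$ must have another parent $l\in Z$. By faithfulness, $i$ and $l$ are not adjacent, so $i\to c\leftarrow l$ is a v-structure. Two DAGs to which $p$ is faithful have the same skeleton and the same v-structures (Verma and Pearl, 1990). This contradicts $c\to i$ in $D'$. So $D'$ contains a re-rooting of $D$, and equals it because the skeletons agree. □

## References

Arnold, B. C., Castillo, E. and Sarabia, J. M. (1993). Multivariate distributions with generalized Pareto conditionals. *Statist. Probab. Lett.*, 17, 361–368.

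Arnold, B. C., Castillo, E. and Sarabia, J. M. (1999). *Conditional Specification of Statistical Models*. Springer, New York.

Arnold, B. C. and Strauss, D. (1991). Bivariate distributions with conditionals in prescribed exponential families. *J. Roy. Statist. Soc. B*, 53, 365–375.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 36, 192–236.

Bodik, J. and Chavez-Demoulin, V. (2023). Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.

Fukumizu, K. and Leng, C. (2014). Gradient-based kernel dimension reduction for regression. *J. Amer. Statist. Assoc.*, 109, 359–370.

Gupta, R. D. and Richards, D. St. P. (1987). Multivariate Liouville distributions. *J. Multivariate Anal.*, 23, 233–256.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods*, 16, 863–876.

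Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, 35, 2589–2619.

Hoyer, P. O., Janzing, D., Mooij, J., Peters, J. and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Adv. Neural Inf. Process. Syst.*, 21.

Kim, Y.-H. and McCann, R. J. (2010). Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.*, 12, 1009–1040.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.*, 39, 399–409.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.*, 41, 221–249.

Lv, S. Linearity identification for general partial linear single-index models. Manuscript.

Peters, J., Mooij, J., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *J. Mach. Learn. Res.*, 15, 2009–2053.

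Rothenhäusler, D., Ernest, J. and Bühlmann, P. (2018). Causal inference in partially linear structural equation models. *Ann. Statist.*, 46, 2904–2938.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proc. 6th Conf. Uncertainty in Artificial Intelligence*.

Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2015). Graphical models via univariate exponential family distributions. *J. Mach. Learn. Res.*, 16, 3813–3847.

Yang, Z., Ning, Y. and Liu, H. (2018). On semiparametric exponential family graphical models. *J. Mach. Learn. Res.*, 19(57), 1–59.

Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proc. 25th Conf. Uncertainty in Artificial Intelligence*.
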